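# Limits of Deterministic Learning from Fourier Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Oh [Oh20] learns DNFs with $\mathsf{poly}(n)$ terms deterministically, using membership queries, in time $n^{\tilde O(\log n)}$ at constant error under the uniform distribution. We show that this exponent cannot be improved using only the approximation properties of a target and its restrictions.

We enlarge the class to DNFs of polynomial *local size*. Every restriction of such a formula is $\epsilon$-close to a DNF with $\mathsf{poly}(n)/\epsilon$ terms, for every $\epsilon$. At constant error the larger class is still deterministically learnable in time $n^{\tilde O(\log n)}$, and its deterministic query complexity is $n^{\Theta(\log n)}$. The lower bound is unconditional. The hard functions are decision trees, in general of superpolynomial size, that obey the switching lemma and can be learned in randomized polynomial time.

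We also show that the Goldreich and Levin algorithm has no polynomial-time derandomization for functions that are only $L_2$-approximated by functions of small spectral norm, even if every restriction is so approximated. This answers the "approximated" case of a question of Oh. Finally, for $28\log n\le b\le n^{1/10}$, fooling the Boolean functions whose restrictions all have Fourier growth $b$ requires seed length $\Omega(b^2\log n)$. In this range, and at constant error, the generator of Chattopadhyay, Hatami, Hosseini and Lovett is optimal up to a factor $O(\log b)$.

**Keywords:** Deterministic learning; Membership queries; Query lower bounds; Spectral norm; Pseudorandom generators

# Chapter 1. Introduction

## 1.1 Introduction

A DNF is an OR of terms, each of which is an AND of literals. We study learners that query an unknown function at points of their choice and must output a hypothesis that is wrong on at most an $\epsilon$ fraction of the cube. In this section $\epsilon$ is a constant and formulas have $\mathsf{poly}(n)$ terms.

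Linial, Mansour and Nisan [LMN93] obtained a quasipolynomial-time learner from Håstad's switching lemma [Hås86]. Kushilevitz and Mansour [KM93], building on Goldreich and Levin [GL89], showed how to learn any function close to a sparse polynomial. Mansour [Man92] proved that DNFs are close to polynomials with $n^{O(\log\log n)}$ monomials, and Tal [Tal17] extended this bound to constant-depth circuits. Jackson [Jac97] reached polynomial time by boosting. All these algorithms are randomized.

For functions of small spectral norm, [KM93] also gives a deterministic algorithm. Sitharam [Sit95] gave a deterministic quasipolynomial-time learner for constant-depth circuits. Oh [Oh20, Theorem 4.2.1] estimates the low-degree coefficients of a DNF on a pseudorandom set and keeps the large ones, in time $n^{\tilde O(\log n)}$. In the concluding chapter, Oh raises the problem of extending the deterministic Goldreich and Levin algorithm to functions that are sandwiched, or merely approximated, by functions of small spectral norm.

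Approximation of the target alone is clearly insufficient, because an adversary can change its values on the query set $Q$. The algorithms above, however, work with restrictions of the target, and restrictions of DNFs are again DNFs. So the meaningful assumption is that *every restriction* has a good approximator at *every accuracy*. The simple adversary then fails. If $Q$ is a random half of a subcube of dimension $C\log n$, with $C$ large, its indicator has a restriction with no good approximator.

This assumption has real power. Chattopadhyay, Hatami, Hosseini and Lovett [CHHL19] showed that any restriction-closed class with polylogarithmic Fourier growth has a pseudorandom generator (PRG) with polylogarithmic seed; see also [CGL+20]. One could therefore hope to match the randomized running times from such properties alone. We show that this is impossible.

The closest lower bounds that we know are of two kinds. De, Etesami, Trevisan and Tulsiani [DETT10] give $n^{-\Omega(\log(1/\epsilon))}$-biased distributions that fail to $\epsilon$-fool DNFs. That bound concerns one type of generator and is polynomial at constant error. Also, every Boolean function of $b^2$ variables has Fourier growth $b$, which gives a seed length lower bound of $\Omega(b^2)$ for that class.

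## 1.2 Our Results

The *local size* of a DNF $F$ is the maximum, over all subcubes $\sigma$, of
$$\Lambda_\sigma(F)=\sum_{\text{terms }u\text{ of }F}\sqrt{\Pr_{x\in\sigma}[x\text{ satisfies }u]}.$$
Let $\mathcal D_n(M)$ be the class of functions with a DNF of local size at most $M$. It contains all $M$-term DNFs. Let $\mathcal T_n(M)$ be the subclass in which the terms are the accepting leaves of a decision tree.

Both classes are closed under restriction. For every $\epsilon$, each function in $\mathcal T_n(M)$ is $\epsilon$-close to a disjoint DNF with at most $M^2/\epsilon$ terms. It also satisfies the switching lemma and the Fourier tail and growth bounds of an $M$-term DNF, up to constants (Section 2.2).

**Main Theorem.** *Fix $0<\epsilon<1/2$. Let $n$ be sufficiently large and $n^3\le M\le 2^{n^{1/5}}$.*

1. *Every deterministic algorithm making at most $M^{(\log n)/1200}$ adaptive membership queries has error at least $1/2-2^{-n^{1/5}}$ on some target in $\mathcal T_n(M)$.*
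2. *A randomized algorithm learns $\mathcal T_n(M)$ to error $\epsilon$ in time $\mathsf{poly}(M)$.*
3. *A deterministic algorithm, with no time bound, learns $\mathcal D_n(M)$ to error $\epsilon$ from $M^{O(\log n)}$ nonadaptive queries.*
4. *If $M=\mathsf{poly}(n)$, a deterministic algorithm learns $\mathcal D_n(M)$ to error $\epsilon$ in time $n^{O(\log n\,(\log\log n)^3)}$.*

Thus Oh's running time extends to polynomial local size, where it is optimal up to $\log\log n$ factors in the exponent. This is not a lower bound for $\mathsf{poly}(n)$-term DNFs themselves, for which polynomially many queries suffice by counting. It shows that a learner with exponent $o(\log n)$ must use a property that $\mathcal T_n(n^3)$ lacks, such as approximation *from above* by small DNFs.

The lower bound comes from the following construction.

**Main Lemma 1.** *Let $n$ be sufficiently large and $1\le w\le n^{1/5}$. For every set $Q$ of at most $n^{w/4}$ points of the cube, there is $f\in\mathcal T_n(n^2e^{64w})$ with $f=1$ on $Q$ and $\mathbb E f\le 2^{-n^{1/5}}$.*

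Write $L_{1,k}(f)=\sum_{|S|=k}|\hat f(S)|$. The same construction has small Fourier growth.

**Main Lemma 2.** *If also $w\ge\log^2 n$, then $f$ can be chosen so that $L_{1,k}(g)\le(28\sqrt w)^k$ for every restriction $g$ of $f$ and every $k\ge1$.*

Chapter 3 proves the two lemmas and Chapter 4 proves the Main Theorem. Chapter 5 gives the lower bounds for generators, and Chapter 6 treats the Goldreich and Levin algorithm.

# Chapter 2. Preliminaries

## 2.1 Notation and known results

The cube is $\{-1,1\}^n$, Boolean functions take values in $\{0,1\}$, and $\log$ has base 2. We write $\chi_S(x)=\prod_{i\in S}x_i$ and $\hat f(S)=\mathbb E[f\chi_S]$. The spectral norm $\|f\|_1=\sum_S|\hat f(S)|$ is submultiplicative. We identify $f$ with its multilinear extension to $[-1,1]^n$, so $f(0)=\mathbb Ef$. Coordinatewise multiplication is written $\odot$. A random string $G$ *fools* a class with error $\eta$ if $|\mathbb Ef(G)-\mathbb Ef|\le\eta$ for all its members.

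Terms, restrictions and tree nodes are all identified with subcubes. If $u$ meets $\sigma$, let $\ell_\sigma(u)$ be the number of variables fixed in $u$ and free in $\sigma$. Then
$$\Lambda_\sigma(F)=\sum_{u\in F:\;u\cap\sigma\ne\emptyset}2^{-\ell_\sigma(u)/2}.$$
The width of $u$ is $\ell(u)$. Its indicator has spectral norm 1, and its value of $L_{1,k}$ is $2^{-\ell(u)}\binom{\ell(u)}k$.

The restriction $f_\sigma$ is regarded as a function of $n$ variables. Restricted formulas keep repeated terms. Local size does not increase when we restrict, negate variables or delete terms, and it is subadditive under OR.

We use $7/12\le2^{-3/4}$, and $\binom\ell k\le\gamma^{-k}(1+\gamma)^\ell$ for $\gamma>0$. If $X$ is a sum of independent $[0,1]$-valued variables and $\mathbb EX=\mu$, then $\mathbb Ee^X\le e^{2\mu}$ and $\mathbb Ee^{-X}\le e^{-\mu/2}$. Hence
$$\Pr[X>2\mu+a]\le e^{-a},\qquad\Pr[X<\mu/2-a]\le e^{-a}.\tag{2.1}$$

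The following results are not needed for the two main lemmas.

**Theorem 2.1.1** ([KM93]). *Suppose a Boolean $f$ satisfies $\mathbb E(f-P)^2\le\delta$ for a polynomial $P$ with $s$ monomials. Then a randomized membership query algorithm learns $f$ to error $O(\delta)$, with probability at least $2/3$, in time $\mathsf{poly}(n,s,1/\delta)$.*

**Theorem 2.1.2** ([Man92]). *For every DNF $f$ of width at most $\ell$, where $\ell\ge2$, and every $0<\delta\le1/2$, there is a polynomial $P$ of degree $O(\ell\log(1/\delta))$ with $\ell^{O(\ell\log(1/\delta))}$ monomials such that $\mathbb E(f-P)^2\le\delta$.*

**Theorem 2.1.3** ([NN93, AGHP92]). *A multiset of $O(n^2/\beta^2)$ points on which every nonconstant $\chi_S$ has mean at most $\beta$ in absolute value can be constructed in time $\mathsf{poly}(n/\beta)$.*

Such a multiset is called $\beta$-biased.

**Theorem 2.1.4** ([DETT10, Tal17]). *For $m\ge n$, an explicit PRG fools $m$-term DNFs with error $\eta$ and seed length $O(\log m\cdot\log(m/\eta)\cdot\log\log m)$.*

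## 2.2 Properties of local size

**Lemma 2.2.1.** *Let $F$ have local size at most $M$, and let $0<\epsilon<1$. At most $M^2/\epsilon$ terms have width at most $2\log(M/\epsilon)$. The measures of the remaining terms sum to at most $\epsilon$.*

*Proof.* We have $\sum_u2^{-\ell(u)/2}\le M$. Each short term contributes at least $\epsilon/M$ to this sum. Each long term has $2^{-\ell(u)}\le(\epsilon/M)2^{-\ell(u)/2}$. □

In a decision tree the terms are disjoint. So every function in $\mathcal T_n(M)$ is $\epsilon$-close to a Boolean function with spectral norm at most $M^2/\epsilon$ and at most $M^4/\epsilon^3$ monomials.

A $p$-random restriction independently leaves each variable free with probability $p$, and otherwise fixes it uniformly. Let $\mathrm{DT}$ denote decision tree depth.

**Lemma 2.2.2.** *Let $M\ge2$, $g\in\mathcal T_n(M)$ and $k\ge1$, and let $\rho$ be a $p$-random restriction. Then*
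$$\sum_{|S|>k}\hat g(S)^2\le2\cdot2^{-k/(2\log M)},\qquad L_{1,k}(g)\le2(6\log M)^k,$$
$$\Pr[\mathrm{DT}(g_\rho)\ge k]\le(24p\log M)^k.$$

*Proof.* The accepting leaves satisfy $\sum2^{-\ell(u)}\le1$ and $\sum2^{-\ell(u)/2}\le M$. With $\gamma=1/(6\log M)$, Hölder's inequality gives
$$\sum_u2^{-\ell(u)}2^{3\gamma\ell(u)}\le M^{6\gamma}=2.$$
Deleting the accepting leaves deeper than $k$ therefore changes $g$ on at most a $2\cdot2^{-3\gamma k}$ fraction of inputs. The result has degree at most $k$, which proves the first bound.

Since $(1+\gamma)^2\le2^{3\gamma}$, we also have
$$\sum_u2^{-\ell(u)}\binom{\ell(u)}k(1+\gamma)^{\ell(u)}\le2\gamma^{-k}.\tag{2.2}$$
This proves the second bound.

The third is trivial unless $p\le\gamma$. If $\mathrm{DT}(g_\rho)\ge k$, some accepting leaf meets $\rho$ and has at least $k$ free variables on its path. For a leaf of depth $\ell$, this has probability at most
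$$\binom\ell kp^k\Big(\frac{1+p}2\Big)^{\ell-k}\le(2p)^k\,2^{-\ell}\binom\ell k(1+\gamma)^\ell.$$
By (2.2), the sum over leaves is at most $2(12p\log M)^k\le(24p\log M)^k$. □

# Chapter 3. Covering a training set by a decision tree

In this chapter $n$ is sufficiently large, $1\le w\le n^{1/5}$ and $|Q|\le n^{w/4}$.

## 3.1 The construction

Let $T=\lceil\sqrt n\,\rceil$. Define the *load* of a node $v$ at depth $t$ by
$$q(v)=|Q\cap v|\cdot(t/T)^w.$$
Starting at the root, grow a random tree by the following rules.

- If $Q\cap v=\emptyset$, then $v$ is a rejecting leaf.
- If $q(v)\ge1$, then $v$ is an accepting leaf.
- Otherwise $v$ is *active*. It queries a uniformly random variable not yet queried on its path, using fresh randomness.

No node at depth $T$ is active. Let $f$ be the function computed by the tree.

**Lemma 3.1.1.** *We always have $f=1$ on $Q$ and $\mathbb Ef\le2^{-n^{1/5}}$.*

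*Proof.* No point of $Q$ reaches a rejecting leaf. There are at most $|Q|$ accepting leaves. One at depth $t$ satisfies $(T/t)^w\le n^{w/4}$, so $t\ge n^{1/4}$. Hence $\mathbb Ef\le n^{w/4}2^{-n^{1/4}}\le2^{-n^{1/5}}$. □

**Remark 3.1.2.** The rule resembles the dyadic stopping-time arguments used to estimate Hausdorff content. The factor $t^w$ lets one tree work for subcubes of all dimensions. Inside a subcube with $pn$ free variables, the tree branches at rate about $p$. Up to depth $O(w/p)$, it therefore has only $2^{O(w)}$ branches there in expectation. After that depth, loads grow at rate $w/t$, which is slower than the rate at which branching reduces their weight in $\Lambda_\sigma$.

## 3.2 Bounding the local size

**Lemma 3.2.1.** *With probability $1-o(1)$, the accepting leaves form a DNF of local size at most $n^2e^{64w}$.*

*Proof.* Fix a subcube $\sigma$ with $d$ free variables. If $d=0$ then $\Lambda_\sigma\le1$. Otherwise put
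$$p=d/n,\qquad t_0=\min\{T,\lceil16w/p\rceil\},$$
so that $pt_0\le16w+1$. An active node meeting $\sigma$ *splits* if its variable is free in $\sigma$. Then both children meet $\sigma$, and $\ell_\sigma$ increases by one. If the node does not split, exactly one child meets $\sigma$, and $\ell_\sigma$ is unchanged. We expose the tree one level at a time, conditioning on all earlier levels.

*Depths below $t_0$.* Let $N_t$ count the leaves meeting $\sigma$ in the tree cut off at depth $t$. Then $N_0=1$, and $N_{t+1}-N_t$ is the number of splits at depth $t$. Nodes split independently, each with probability at most $d/(n-T)\le2p$. By (2.1), except with probability $e^{-2n}$,
$$N_{t+1}\le(1+4p)N_t+2n.$$
If this holds for all $t<t_0$, then
$$N_{t_0}\le e^{64w+4}(1+2nT).\tag{3.1}$$

*Depths $t_0\le t<T$.* If this range is nonempty, then $16w/p<T$, so $d\ge2T$. Every active node thus has at least $d/2$ unqueried variables that are free in $\sigma$. So each active node meeting $\sigma$ splits with probability at least $p/2$.

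Give each node meeting $\sigma$ the weight
$$\omega(v)=2^{-\ell_\sigma(v)/2}q(v),$$
and give other nodes weight zero. Active nodes have weight at most 1. The weight of an accepting leaf is at least its contribution to $\Lambda_\sigma$. At depth $t$, let $\Phi_t$, $A_t$ and $Z_t$ be the total weights of the active nodes, the accepting leaves and the splitting nodes, respectively.

The children of $v$ partition $Q\cap v$. Their total weight is therefore at most $(1+1/t)^w\omega(v)\le e^{p/16}\omega(v)$. If $v$ splits, this bound improves by a factor $2^{-1/2}\le3/4$. Hence
$$\Phi_{t+1}+A_{t+1}\le e^{p/16}\,(\Phi_t-Z_t/4).\tag{3.2}$$
The variable $Z_t$ is a sum of independent $[0,1]$-valued variables, and its mean is at least $p\Phi_t/2$. By (2.1), except with probability $e^{-2n}$, we have $Z_t\ge p\Phi_t/4-2n$. In that case
$$\Phi_{t+1}+A_{t+1}\le e^{p/16}\big((1-p/16)\Phi_t+n/2\big)\le\Phi_t+n.$$
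Summing over $t$ gives $\sum_{t>t_0}A_t\le\Phi_{t_0}+nT$.

*Combining the ranges.* Each accepting leaf of depth at most $t_0$ contributes at most 1 to $\Lambda_\sigma$. Each active node at depth $t_0$ contributes at most 1 to $\Phi_{t_0}$. At most $N_{t_0}$ of these nodes meet $\sigma$. By (3.1),
$$\Lambda_\sigma\le N_{t_0}+nT\le n^2e^{64w}.$$
Over all subcubes and depths, the failure probability is at most $3^nTe^{-2n}=o(1)$. □

Lemmas 3.1.1 and 3.2.1 prove Main Lemma 1.

## 3.3 Bounding the Fourier growth

We first bound the growth of the average tree. For an active node $v$ and $x\in v$, let $\phi_v(x)$ be the probability that the random subtree grown from $v$ accepts $x$.

**Lemma 3.3.1.** *For every subcube $\tau\subseteq v$ and every $k\ge0$, we have $L_{1,k}((\phi_v)_\tau)\le(21\sqrt w)^k$.*

*Proof.* We may assume that $k\ge1$ and that $\tau$ has a free variable. Choose one uniformly random order $\pi$ of the variables not fixed in $v$. Grow the subtree with the same stopping rules, but let every path query in the order $\pi$. The path of each fixed input has the same distribution as before. So the resulting function $f^\pi$ satisfies $\mathbb E_\pi f^\pi=\phi_v$.

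Apply the notation of Lemma 3.2.1 to $\tau$ and this subtree. Let $t_1$ be the larger of $t_0$ and the depth of $v$. Splits are no longer independent, but the bounds on their probabilities still hold, as does (3.2). Taking expectations gives
$$\mathbb EN_{t_1}\le(1+2p)^{t_0}\le e^{34w},$$
and, for $t_1\le t<T$,
$$\mathbb E[\Phi_{t+1}+A_{t+1}]\le e^{p/16}(1-p/8)\,\mathbb E\Phi_t\le\mathbb E\Phi_t.$$
Summing as before, $\mathbb E_\pi\Lambda_\tau\le e^{34w}\le2^{50w}$.

Now fix $\pi$. On $\tau$, the accepting leaves with $\ell_\tau(u)\le200w$ depend only on the first $\lfloor200w\rfloor$ free variables in the order $\pi$. Their sum is Boolean. By Cauchy–Schwarz and Parseval, its value of $L_{1,k}$ is at most $(200w)^{k/2}\le(15\sqrt w)^k$. The other accepting leaves contribute at most
$$\sum_u2^{-\ell_\tau(u)}\binom{\ell_\tau(u)}k\le6^k\sum_u(7/12)^{\ell_\tau(u)}\le6^k\,2^{-50w}\Lambda_\tau.$$
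Averaging over $\pi$ gives the bound $(15\sqrt w)^k+6^k\le(21\sqrt w)^k$. □

*Proof of Main Lemma 2.* Fix $\sigma$ and $1\le k\le n$, and put $r=\lceil4k\log n\rceil$. Expose the variable at every active node that meets $\sigma$ and has $\ell_\sigma<r$. The leaves of this partial tree that meet $\sigma$ partition it, and all have $\ell_\sigma\le r$. Each is either a leaf of the final tree or an active node with $\ell_\sigma=r$. There are at most $2^r$ of the latter kind.

Let $g$ be the conditional expectation of $f_\sigma$. On the part $\sigma\cap v$, it is either a Boolean constant or $(\phi_v)_{\sigma\cap v}$. Put $B=21\sqrt w\ge21\log n$. Multiplying by the indicators of the parts and applying Lemma 3.3.1, we obtain
$$L_{1,k}(g)\le\sum_v2^{-\ell_\sigma(v)}\sum_{j\le k}\binom{\ell_\sigma(v)}jB^{k-j}\le B^k(1+1/B)^r\le(Be^{5/21})^k\le(27\sqrt w)^k.$$

The unexposed subtrees are independent. Each contributes a value in $[-2^{-r},2^{-r}]$ to $\widehat{f_\sigma}(S)$. For $|S|=k$, Hoeffding's inequality gives
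$$\Pr\big[|\widehat{f_\sigma}(S)-\hat g(S)|>n^{-k}\big]\le2\exp(-n^{-2k}2^r/2)\le2e^{-n^2/2}.$$
There are at most $6^n$ pairs $(\sigma,S)$. So with probability $1-o(1)$, for all $\sigma$ and $k\ge1$,
$$L_{1,k}(f_\sigma)\le(27\sqrt w)^k+1\le(28\sqrt w)^k.$$
Some tree satisfies both this and the conclusion of Lemma 3.2.1. □

# Chapter 4. Deterministic learning of DNFs of small local size

## 4.1 The lower bound

**Theorem 4.1.1.** *Let $n$ be sufficiently large and $n^3\le M\le2^{n^{1/5}}$. Every set of at most $M^{(\log n)/1200}$ points is accepted by some $f\in\mathcal T_n(M)$ with $\mathbb Ef\le2^{-n^{1/5}}$.*

*Proof.* Apply Main Lemma 1 with $w=(\log M)/300$. Then $n^{w/4}=M^{(\log n)/1200}$ and $n^2e^{64w}\le M^{2/3}M^{1/3}$. □

*Proof of the Main Theorem, parts 1 and 2.* Run the deterministic learner on the constant function 1. Let $Q$ be its set of queries, and take $f$ from Theorem 4.1.1. The learner receives the same answers on $f$, so it returns the same hypothesis. The two targets differ on at least a $1-2^{-n^{1/5}}$ fraction of the cube. On one of them, the error is at least half of this.

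Part 2 follows from Theorem 2.1.1 and the sparse approximator described after Lemma 2.2.1. □

The same two targets show that this many queries do not suffice even to estimate $\mathbb Ef$ to within $0.49$.

## 4.2 A matching query bound

Our upper bounds use the polarizing random walk of [CHHL19]. We include their argument in the form that we need.

**Lemma 4.2.1** ([CHHL19]). *Let $\mathcal C$ be a restriction-closed class of $[0,1]$-valued functions. Let $Y\in\{-1,1\}^n$ have uniform marginals, and suppose that $|\mathbb Ef(Y/6)-f(0)|\le\gamma$ for all $f\in\mathcal C$. From $t$ independent copies of $Y$ one can compute, in time $\mathsf{poly}(n,t)$, a string that fools $\mathcal C$ with error $t\gamma+ne^{-t/300}$.*

*Proof.* Set $X_0=0$ and $X_{j+1}=X_j+(1-|X_j|)\odot Y_{j+1}/6$. Output $\mathrm{sign}(X_t)$, with $\mathrm{sign}(0)=1$.

Let $\sigma$ independently fix each coordinate $i$ to $\mathrm{sign}(x_i)$ with probability $|x_i|$. By multilinearity, $f(x+(1-|x|)\odot y)=\mathbb E_\sigma f_\sigma(y)$. So each step changes $\mathbb Ef(X_j)$ by at most $\gamma$.

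For a coordinate $i$, let $a_j=1-|X_{j,i}|$. Then $a_{j+1}\le a_j(1\pm1/6)$ with a fresh uniform sign. Since $(\sqrt{7/6}+\sqrt{5/6})/2\le e^{-1/300}$, we get $\mathbb Ea_t\le\mathbb E\sqrt{a_t}\le e^{-t/300}$. The partial derivatives of $f$ have absolute value at most 1 on $[-1,1]^n$. Rounding therefore adds error at most $ne^{-t/300}$. □

**Lemma 4.2.2.** *Let $M\ge n$ and $0<\gamma<1$. There is a multiset of $\mathsf{poly}(M/\gamma)$ points, invariant under $y\mapsto-y$, whose uniform element $Y$ satisfies $|\mathbb Ef(Y/6)-f(0)|\le2\gamma$ for all $f\in\mathcal D_n(M)$.*

*Proof.* Put $m=\lceil M^3/\gamma^2\rceil$. There are at most $(3^n+1)^m$ DNFs with at most $m$ terms. By Hoeffding's inequality, some multiset of $O(mn/\gamma^2)$ points fools all of them with error $\gamma$. Adding the negatives of its points preserves this property.

Take a DNF for $f$ of local size at most $M$. Let $f_0$ be the OR of its terms of width at most $\ell=4\log(M/\gamma)$. There are at most $M2^{\ell/2}\le m$ such terms. For $x\in[-1/6,1/6]^n$,
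$$0\le f(x)-f_0(x)\le\sum_{\ell(u)>\ell}(7/12)^{\ell(u)}\le M2^{-\ell/4}=\gamma.$$
Also $f_0(y/6)=\mathbb E_zf_0(y\odot z)$, where the $z_i$ are independent signs of mean $1/6$. For each $z$, the function $y\mapsto f_0(y\odot z)$ is a DNF with at most $m$ terms and mean $f_0(0)$. Thus $|\mathbb Ef_0(Y/6)-f_0(0)|\le\gamma$, and the lemma follows. □

*Proof of the Main Theorem, part 3.* Apply the two lemmas to $\mathcal D_n(2M)$, with $t=O(\log n)$ and $\gamma=\Theta(\epsilon/t)$. We obtain $G$, supported on $M^{O(\log n)}$ points, that fools this class with error $\epsilon/4$. It can be found by exhaustive search.

Query the target $f$ on the support of $G$, and output any consistent $h\in\mathcal D_n(M)$. As in [Oh20, Lemma 6.0.1], disagreement can be expressed using DNFs:
$$\mathbf 1[f\ne h]=2(f\vee h)-f-h.$$
This function has mean zero under $G$. Its uniform mean is therefore at most $\epsilon$. □

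## 4.3 Learning from an explicit generator

**Lemma 4.3.1.** *For $M\ge n$ and $0<\eta<1$, an explicit PRG fools $\mathcal D_n(M)$ with error $3\eta$ and seed length $O(\log^2(M/\eta)\log\log(M/\eta))$.*

*Proof.* For a formula $F$ of local size at most $M$, let $C_F(x)$ count its satisfied terms. Then $C_F(x)=\Lambda_{\{x\}}(F)\le M$. So the functions $C_F/M$ form a restriction-closed class with values in $[0,1]$.

Let $Y$ be a $\beta$-biased string multiplied by one uniform sign. Expanding each term gives
$$|\mathbb EC_F(Y/6)-C_F(0)|\le\beta\sum_u(7/12)^{\ell(u)}\le\beta M.$$
Apply Lemma 4.2.1 with $t=\lceil300\ln(2nM/\eta)\rceil$ and $\beta=\eta/(2Mt)$. This gives $G_1$, with seed length $O(\log^2(M/\eta))$, that fools every $C_F$ with error $\eta$. Let $G_2$ be an independent generator from Theorem 2.1.4, with $m=\lceil M^2/\eta\rceil$ and error $\eta$. Output $G=G_1\odot G_2$.

Split a formula for $f$ into short terms $F_0$ and long terms $F_1$, using Lemma 2.2.1 with parameter $\eta$. Then $0\le f-F_0\le C_{F_1}$ and $\mathbb EC_{F_1}\le\eta$. Conditioning on $G_1$ shows that $G$ fools $F_0$ with error $\eta$. Conditioning on $G_2$ shows that $\mathbb EC_{F_1}(G)\le2\eta$. The total error is at most $3\eta$. □

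*Proof of the Main Theorem, part 4.* We run Oh's thresholding procedure with this generator. Put $\delta=\epsilon/52$. By Lemma 2.2.1 and Theorem 2.1.2, the target is within squared distance $4\delta$ of a polynomial of degree at most $k=O(\log n)$ with at most $s=n^{O(\log\log n)}$ monomials. Let $\mathcal S$ be its Fourier support, so that $\sum_{S\notin\mathcal S}\hat f(S)^2\le4\delta$. Put $\theta=\sqrt{\delta/s}$.

Following [Oh20, Lemma 3.1.1], write
$$\hat f(S)=\mathbb E_{a\in\{-1,1\}^S}\big[\chi_S(a)\,\mathbb Ef_{S\leftarrow a}\big].$$
Lemma 4.3.1 with $\eta=\theta/3$ estimates each inner mean, and hence $\hat f(S)$, to within $\theta$. Doing this for all $|S|\le k$ takes time $n^{O(\log n(\log\log n)^3)}$. Let $g$ be the polynomial formed from the estimates of absolute value at least $2\theta$.

A retained coefficient has error at most $\theta\le|\hat f(S)|$. A discarded coefficient has error $|\hat f(S)|$, which is at most $3\theta$ when $|S|\le k$. Summing separately inside and outside $\mathcal S$ gives
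$$\mathbb E(f-g)^2\le9\theta^2s+4\delta=13\delta.$$
The hypothesis $\mathbf 1[g\ge1/2]$ has error at most $52\delta=\epsilon$. □

# Chapter 5. Lower bounds for pseudorandom generators

## 5.1 Generators based on Fourier growth

Let $\mathcal F_n(b)$ consist of the Boolean functions with $L_{1,k}(f_\sigma)\le b^k$ for all $\sigma$ and all $k\ge1$. For $\log n\le b\le n$, the generator of [CHHL19] fools this class with constant error and seed length $O(b^2\log n\log b)$. A *hitting set* for a class meets $f^{-1}(1)$ for every member with $\mathbb Ef\ge1/2$.

**Theorem 5.1.1.** *Let $n$ be sufficiently large and $28\log n\le b\le n^{1/10}$. Every hitting set for $\mathcal F_n(b)$ has more than $n^{b^2/3136}$ points. Hence every PRG for this class with error at most $1/3$, explicit or not, has seed length $\Omega(b^2\log n)$.*

*Proof.* Suppose $|Q|\le n^{b^2/3136}$. Apply Main Lemma 2 with $w=(b/28)^2$. The function $1-f$ belongs to $\mathcal F_n(b)$, has mean greater than $1/2$, and vanishes on $Q$. Finally, the support of a PRG with error at most $1/3$ is a hitting set. □

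## 5.2 Generators based on fractional generators

A *fractional* PRG takes values in $[-1,1]^n$ and fools multilinear extensions. It is *$p$-noticeable* if each coordinate has second moment at least $p$. For restriction-closed classes, [CHHL19] converts a symmetric $p$-noticeable fractional PRG with seed length $s$ and error $\gamma$ into a PRG with seed length $O(s\log(n/\gamma)/p)$ and error $O(\gamma\log(n/\gamma)/p)$. The logarithmic loss in the seed cannot be removed in general, whether by shortening the walk or by correlating its steps.

**Corollary 5.2.1.** *The restriction-closed class $\mathcal D_n(n^3)$ has a symmetric $(1/36)$-noticeable fractional PRG, not necessarily explicit, with error $1/n$ and seed length $O(\log n)$. Every PRG for it with error at most $1/2$ has seed length $\Omega(\log^2n)$.*

*Proof.* Take $Y/6$ from Lemma 4.2.2 with $\gamma=1/(2n)$. For the lower bound, apply Theorem 4.1.1 to the support of the PRG. □

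**Remark 5.2.2.** Fix $d\ge3$ and take $M=2^{\log^{d-1}n}$. Lemma 2.2.2 then gives Fourier bounds of the form proved in [Tal17] for polynomial-size depth-$d$ circuits. Yet deterministic learning of $\mathcal T_n(M)$ needs $2^{\Omega(\log^dn)}$ queries, and PRGs for it need seed length $\Omega(\log^dn)$. For comparison, Lyu's generator for the circuits themselves has seed length $O(\log^dn\log\log n)$ at constant error [Lyu22].

# Chapter 6. The Goldreich and Levin algorithm for approximated functions

Let $\mathcal A_n(L)$ be the class of Boolean functions $f$ with the following property. For every restriction $\sigma$ and every $0<\epsilon<1$, some Boolean $h$ satisfies
$$\|h\|_1\le L/\epsilon,\qquad\Pr[h\ne f_\sigma]\le\epsilon.$$
If $\|f\|_1\le L$, the coefficients of constant magnitude can be found deterministically in time $\mathsf{poly}(n,L)$ [KM93]. On $\mathcal A_n(L)$, polynomially many queries may fail to exclude even one candidate.

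**Theorem 6.0.1.** *Let $n$ be sufficiently large and $2n^6\le L\le2^{n^{1/5}}$. Suppose that on every target $g\in\mathcal A_n(L)$, a deterministic algorithm makes at most $L^{(\log n)/3600}$ queries and outputs a list containing all $S$ with $|\hat g(S)|\ge1/3$. Then on the zero function its list contains all $2^n$ sets.*

*Proof.* Put $M=\sqrt{L/2}\ge L^{1/3}$. Let $Q$ be the set queried on the zero function, and take $f$ from Theorem 4.1.1. For each $S\subseteq[n]$, define
$$g_S=(1-f)\cdot\frac{1+\chi_S}2.$$
This Boolean function vanishes on $Q$, and $\widehat{g_S}(S)\ge1/2-\mathbb Ef\ge1/3$.

By Lemma 2.2.1, each $f_\sigma$ is $\epsilon$-close to a Boolean $h$ with $\|h\|_1\le M^2/\epsilon$. The restriction $c$ of $(1+\chi_S)/2$ to $\sigma$ has spectral norm at most 1. So $(1-h)c$ is $\epsilon$-close to $(g_S)_\sigma$ and has spectral norm at most $1+M^2/\epsilon\le L/\epsilon$. Thus $g_S\in\mathcal A_n(L)$. The algorithm behaves identically on $g_S$ and on zero, so its list contains $S$. □

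**Remark 6.0.2.** Sandwiching behaves differently. If $f$ is $\delta$-sandwiched by functions of spectral norm $L$, a small-bias set of size $\mathsf{poly}(n,L,1/\delta)$ estimates every coefficient to within $O(\delta)$ [Oh20, Lemma 3.2.5].

Our construction separates the two notions. Take $Q$ in Theorem 4.1.1 to be the support of a $\beta$-biased multiset, with $\beta=M^{-\Omega(\log n)}$. Suppose $P\ge f$ pointwise and $\mathbb EP\le1/2$. Averaging over the multiset gives $1\le1/2+\beta\|P\|_1$. Hence $\|P\|_1\ge M^{\Omega(\log n)}$, although every restriction of $f$ is $\epsilon$-approximated from below with spectral norm at most $M^2/\epsilon$.

# Chapter 7. Conclusions

At constant error, and for $n^3\le M\le2^{n^{1/5}}$, DNFs of local size $M$ have deterministic query complexity $M^{\Theta(\log n)}$. So a deterministic $n^{o(\log n)}$-time learner for polynomial-size DNFs cannot be justified using only the switching lemma, Fourier concentration, Fourier growth and $L_2$ approximation of restrictions. Even a polynomial bound on the sparsity of the approximators would not suffice, since our hard functions already have one.

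Two questions remain. The first is to close the $O(\log b)$ gap between Theorem 5.1.1 and the generator of [CHHL19]. The second concerns the class of all Boolean functions whose restrictions satisfy the switching bound $(O(p\log n))^k$. Our results show that hitting sets for it need $2^{\Omega(\log^2n)}$ points, while [CHHL19] gives $2^{\tilde O(\log^3n)}$. We do not know the correct exponent.
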